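# How Many Cost Evaluations Does Feedback Optimization Need? Minimax Bounds for Linear Systems with Unknown Convex Costs and Slow Disturbances

Claude

*Autonomous unpublished manuscript*

## Abstract

A stable linear system with bounded inputs must be kept near the minimizer of an unknown Lipschitz convex cost while an unmeasured disturbance moves that minimizer. The cost is revealed only through evaluations at Poisson times, with Gaussian noise of known level $\sigma\in[0,1]$. We determine how many evaluations are needed to keep the steady-state optimality gap below a small $\varepsilon$ for an expected 90% of the time. If the disturbance acts through $q$ channels, has amplitude $R$, and travels a distance $L$, the number is

$$\Big(1+\frac{\sigma^2}{\varepsilon^2}\Big)\min_{0\le j\le q}\Big(\frac L\varepsilon\Big)^{1-2^{-j}}\Big(\frac R\varepsilon\Big)^{(q-j)2^{-j-1}},$$

up to logarithmic factors and plant-dependent constants. The upper bound holds for every stable plant when the disturbance and the evaluation clock are slow enough. It is polynomial in the numbers of inputs and outputs, and needs no basis expansion, smoothness, excitation condition, or recorded data. The lower bound holds for every plant whose input can move the steady-state output in a direction that the disturbance cannot. For such plants, a slow drift lasting a time $T$ requires $T^{1-2^{-q}}$ evaluations, up to logarithms, with or without noise. We do not claim that the controller is computationally efficient.

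**Keywords:** Feedback optimization; learning-based control; minimax bounds; bandit convex optimization.

## 1. Introduction

We study the regulation of a linear time-invariant (LTI) system to the solution of a convex optimization problem whose cost is unknown. For known costs, optimization algorithms can serve directly as feedback controllers; see Hauswirth et al. (2021). Cothren, Bianchin, and Dall'Anese (2021) extended this approach to costs learned from sporadic evaluations, in the presence of a time-varying disturbance. They bound the tracking error in terms of the estimation and truncation errors of a basis expansion, assuming that these errors are small enough.

Their result leaves open whether closed-loop data can deliver the required accuracy, and how sporadic the evaluations may be. A generic basis has size exponential in the input or output dimension. Methods that avoid a basis by probing the cost typically use a number of evaluations proportional to the distance traveled by the disturbance. We show that both costs can be avoided when the disturbance is slow, and we identify the number of evaluations that is actually needed.

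**Related Works.** Simonetto et al. (2021) learn a cost from occasional user feedback, without a plant in the loop. Robert and Bianchin (2026) analyze direct search with a plant in the loop. Their guarantees cover nonconvex costs and require a small average drift per query. In non-stationary bandit optimization of smooth, strongly convex losses of total variation $L$, the minimax regret over $n$ noisy queries is of order $L^{1/3}n^{2/3}$ (Besbes et al., 2015; Liu et al., 2025). In both settings, the number of evaluations is linear in the drift.

The disturbance can also be viewed as a context. For losses that are convex in the action and Lipschitz in a bounded $q$-dimensional context, the minimax rate of Akhavan et al. (2024) corresponds to $\varepsilon^{-q-2}$ noisy evaluations. Chen and Gallego (2021) obtain a rate corresponding to $\varepsilon^{-q/2-2}$ for a scalar action and locally quadratic losses. The cost of an LTI system is *jointly* convex in the input and the disturbance. We show that this gives $\varepsilon^{-q/2}(1+\sigma^2/\varepsilon^2)$ for any number of inputs and without curvature assumptions.

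General bounds for adversarial convex bandits (Bubeck and Eldan, 2016; Lattimore, 2020) scale with the range of the loss. They would cost a factor $\varepsilon^{-2}$ here even for exact evaluations. Our main technical step is a probing rule that removes this factor, although no two evaluations need share the same disturbance value.

We use several existing ideas. The rule comes from minimax duality and an information ratio (Russo and Van Roy, 2016; Bubeck et al., 2015; Lattimore and György, 2021). Its analysis adapts the smoothed logarithm of Lee and Valiant (2016) and the outlier removal of Dunagan and Vempala (2004). Local feedback laws interpolate optimizers on simplices (Bemporad and Filippi, 2006) and are combined as specialists (Freund et al., 1997). We count simplices with a log-Laplace metric, as used by Klartag (2006) and Bubeck and Eldan (2015). The exponent $q/2$ is that of Bronshtein (1976).

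**Contributions.** *(C1)* We construct a controller for arbitrary Lipschitz convex costs. For slow disturbances and sporadic evaluations, we bound its error without assuming anything about estimation errors. *(C2)* We prove a lower bound for all controllers. Under a rank condition on the plant, it matches (C1) up to logarithms in the accuracy, noise level, amplitude, and path length simultaneously. *(C3)* We obtain the corresponding bounds for smooth, strongly convex costs. For disturbances of unit amplitude, these match for every plant with nonzero steady-state gain.

**Organization.** Section 2 formulates the problem. Section 3 presents the controller and the main results, Section 4 discusses particular regimes, and Section 5 concludes. The proofs are in the Appendix.

**Notation.** Norms are Euclidean, and $t_+=\max\{t,0\}$. Constants $K,K_0,K_1,c_0,\eta_0$ and those implied by $\lesssim$ depend only on $q$. Constants $c_P$ and $\tau_0$ depend only on the plant. The values of $K$ and $c_P$ may change between occurrences.

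## 2. Problem Formulation

Consider, on a horizon $[0,T]$, the system

$$\dot x=Ax+Bu+Ew_t,\qquad y=Cx+Dw_t, \tag{1}$$

with output $y\in\mathbb R^p$ and input $u$ in the closed unit ball $U\subset\mathbb R^m$. Its steady-state gains are $G=-CA^{-1}B$ and $H=D-CA^{-1}E$.

**Assumption 1.** The matrix $A$ is Hurwitz, $\|G\|,\|H\|,\|x(0)\|\le1$, and $q:=\operatorname{rank}H\ge1$.

**Assumption 2.** The disturbance is deterministic and absolutely continuous, with $\|w_0\|\le1$, $\|\dot w_t\|\le v$, and $\|w_t-w_0\|\le R$. Here $R\in[1,\infty]$ and $L:=vT\ge1$. We write $R_*=\min\{R,L\}$.

**Assumption 3.** The costs $\phi:U\to\mathbb R$ and $\psi:\mathbb R^p\to\mathbb R$ are convex and 1-Lipschitz, and $|\phi(0)+\psi(0)|\le1$.

**Assumption 4.** At the times $t$ of a Poisson process of rate $\lambda$, the controller receives $\phi(u(t))+\psi(y(t))+\xi$. The errors $\xi$ are i.i.d. and independent of the clock. Their law is known and satisfies $\mathbb P(|\xi|\le\sigma)\ge1/2$, where $\sigma\in[0,1]$.

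Assumption 4 includes exact evaluations and $\mathcal N(0,\sigma^2)$ noise. A controller is a causal, possibly randomized map from the measured output and the evaluations to the input. It receives $\lambda T$ evaluations on average.

We consider two classes of costs:

***(Case 1)*** All costs satisfying Assumption 3.

***(Case 2)*** Those for which, in addition, $\nabla\phi$ and $\nabla\psi$ are 1-Lipschitz and $\phi$ is $\frac12$-strongly convex.

Define

$$f(u,d)=\phi(u)+\psi(Gu+d),\qquad V(d)=\min_{u\in U}f(u,d),\qquad g(u,d)=f(u,d)-V(d).$$

The function $f$ is jointly convex, $V$ is convex and 1-Lipschitz, and $0\le g\le4$. The steady-state optimality gap at time $t$ is $g_t=g(u(t),Hw_t)$. The expected fraction of time spent out of tolerance is

$$\mathrm{Out}_\varepsilon=\frac1T\int_0^T\mathbb P(g_t>\varepsilon)\,dt .$$

**Problem 1.** Determine how large $\lambda T$ must be for one controller to guarantee $\mathrm{Out}_\varepsilon\le1/10$ for all admissible costs, disturbances, and initial states.

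**Remark 1 (Relationship with tracking).** The gap $g_t$ is the reduced-system Lyapunov function of Cothren et al. (2021). In Case 2, $g_t\le\varepsilon$ places $u(t)$ within $2\sqrt\varepsilon$ of the optimizer. The gap does not charge for plant transients. For fixed finite $R$, the output is bounded, so the Lipschitz condition on $\psi$ is a normalization. For growing $R$, it is a restriction. □

The answer involves the quantities

$$N_1(\varepsilon)=\min_{0\le j\le q}\Big(\frac L\varepsilon\Big)^{1-2^{-j}}\Big(\frac R\varepsilon\Big)^{(q-j)2^{-j-1}},\qquad N_2(\varepsilon)=\min\Big\{N_1(\varepsilon),\frac L{\sqrt\varepsilon}\Big\}, \tag{2}$$

where $j$ is an integer, and only $j=q$ is used if $R=\infty$. We write $N=N_1$ in Case 1 and $N=N_2$ in Case 2.

## 3. Feedback Controller with Concurrent Learning of Local Laws

The controller has a resolution $\eta\le\eta_0$, a level $s\in[\max\{\sigma,\eta\},4]$, and a settling time $\tau$. The constants $K_0,K_1\ge1$ are fixed in Appendix A.4, and $\eta_0=1/(2K_1)$. Put

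$$\vartheta=2\log(1+9/\eta),\qquad \Theta=m^3\vartheta^6s^2/\eta .$$

**Local laws.** A local law is a list of $q+1$ triples $(a^i,u^i,b^i)$. The three entries belong to fixed minimal $\eta$-nets of, respectively, the ball of radius $K_0R_*$ in $\mathbb R^p$, the ball $(1-\eta)U$, and $[-K_0R_*,K_0R_*]$. The set $\mathcal D$ of local laws satisfies

$$\log|\mathcal D|\lesssim(m+p)\log(R_*/\eta). \tag{3}$$

A law $h$ is *active* at $\hat d\in\mathbb R^p$ if $\|\sum_i\beta_ia^i-\hat d\|\le4\eta$ for some convex weights $\beta_i$. Fixing such weights, it proposes an input and forecasts the optimal cost:

$$u_h=\sum_i\beta_iu^i,\qquad b_h=\sum_i\beta_ib^i-K_1\eta .$$

**Compression of evaluations.** Let $\Phi$ be the odd function with

$$\Phi'(t)=\frac{\min\{1,(9-|t|)_+\}}{s+|t|},$$

so that $|\Phi|\le\vartheta/2$. Given a baseline $b$, an evaluation $Y$ is converted to a random bit $Z$ with

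$$\mathbb P(Z=1\mid Y,b)=\frac12+\frac{\Phi(Y-b)}{2\vartheta}\in\Big[\frac14,\frac34\Big]. \tag{4}$$

**Probing.** Call a pair $(h,\ell)$ *consistent* if $\ell:U\to\mathbb R$ is convex and 3-Lipschitz, and

$$\ell\ge b_h\ \text{ on }U,\qquad \ell(u)\le b_h+2K_1\eta\ \text{ for }\|u-u_h\|\le\eta. \tag{5}$$

**Proposition 1 (Probing rule).** *Take a nonempty finite list $(u_h,b_h,\omega_h)$ with $u_h\in(1-\eta)U$ and weights $\omega_h>0$. There is a finitely supported distribution of an input $u\in U$, a baseline $b$, and factors $M_h(z)>0$ with the following properties. First, $\sum_h\omega_hM_h(z)=\sum_h\omega_h$ for $z=0,1$. Second, for every consistent pair $(h,\ell)$,*

$$\mathbb E\min\{\ell(u)-b_h,s\}\le K\vartheta\eta+\Theta\,\mathbb E\log M_h(Z), \tag{6}$$

*where $Z$ is formed from $Y=\ell(u)+\xi$.*

Thus a large expected loss forces every accurate law to gain logarithmic weight. The exchange rate $\Theta$ involves $s^2$, which can be far smaller than the squared range of $\ell$.

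> **Framework 1.** Set $\omega_h=1$ for all $h\in\mathcal D$, and apply $u_{(0)}=0$ on $[0,2\tau)$. At each time $t_k=2k\tau$, $k\ge1$:
>
> **# Feedback control**
> 1. Round $y(t_k)-Gu_{(k-1)}$ to a point $\hat d_k$ of a fixed countable $\eta$-net of $\mathbb R^p$.
> 2. Draw $(u_{(k)},b,M)$ from Proposition 1, applied to the laws active at $\hat d_k$. If there are none, take $u_{(k)}=0$ and skip Step 4.
> 3. Hold $u=u_{(k)}$ on $[t_k,t_{k+1})$.
>
> **# Learning**
>
> 4. If evaluations arrive in $[t_k+\tau,t_{k+1})$, form $Z$ from the first one and multiply each active weight $\omega_h$ by $M_h(Z)$.

Besides its tuning parameters, the controller uses only $G$, $q$, $R_*$, and the noise law. It is the same in Cases 1 and 2.

### 3.1 Main results

**Theorem 2 (Control bound).** *Let Assumptions 1–4 hold. There is a plant-dependent $\tau_0$ such that, if $\tau=\tau_0\log(1/\eta)$ and*

$$v\tau\le\eta,\qquad \lambda\tau\le1, \tag{7}$$

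*then Framework 1 satisfies*

$$\frac1T\int_0^T\mathbb E\min\{g_t,s\}\,dt\ \lesssim\ \eta\log\frac1\eta+m^3(m+p)\log^7\Big(\frac{R_*}\eta\Big)\frac{s^2N(\eta)}{\eta\,\lambda T}. \tag{8}$$

Condition (7) says that, during one settling time, the disturbance moves by at most $\eta$ and at most one evaluation is expected. It places no limit on how far the disturbance moves between evaluations.

**Theorem 3 (Lower bound for all controllers).** *Let the plant satisfy Assumption 1, let the noise be $\mathcal N(0,\sigma^2)$ with $\sigma\in[0,1]$, and let $\varepsilon\le c_P$. In Case 1 or Case 2, suppose that either*

*(a) $\operatorname{range}G\not\subset\operatorname{range}H$ and $\underline N=N(\varepsilon)$; or*

*(b) $G\ne0$ and $\underline N=\min\{\varepsilon^{-q/2},L/\sqrt\varepsilon\}$.*

*If $\lambda T\le c_P(1+\sigma^2/\varepsilon^2)\underline N$, then every controller has $\mathrm{Out}_\varepsilon\ge1/8$ for some admissible cost and disturbance. This remains true if the controller knows the plant, $\phi$, and the whole disturbance, and may choose where $\psi$ is evaluated.*

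**Corollary 4 (Evaluation complexity).** *Let Assumptions 1–4 hold with $\mathcal N(0,\sigma^2)$ noise and $\operatorname{range}G\not\subset\operatorname{range}H$. Suppose that*

$$\varepsilon\le c_P,\qquad v\le \frac{c_P\,\varepsilon}{\log^2(1/\varepsilon)},\qquad \lambda\le \frac{c_P}{\log(1/\varepsilon)}.$$

*Put $n_\varepsilon=(1+\sigma^2/\varepsilon^2)N(\varepsilon)$. In each of Cases 1 and 2, the guarantee in Problem 1 is impossible if $\lambda T\le c_Pn_\varepsilon$. Framework 1 achieves it if*

$$\lambda T\ge Km^3(m+p)\log^{q+8}(R_*/\varepsilon)\,n_\varepsilon .$$

Since $N(\varepsilon)\ge(R_*/\varepsilon)^{1/2}$, for a fixed plant the two thresholds differ by at most a constant times a power of $\log n_\varepsilon$.

**Remark 2 (Mean gap).** With $s=4$, (8) bounds the mean gap itself. Under the conditions of Corollary 4, a mean gap of $\varepsilon$ is therefore achieved with $N(\varepsilon)/\varepsilon^2$ evaluations, up to logarithms. For $\sigma=1$, Theorem 3 shows that this is optimal. □

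## 4. Illustrative Regimes

The statements below assume Gaussian noise and the smallness conditions of Corollary 4. They hold up to logarithms and plant-dependent constants.

**Bounded disturbances.** Let $R=1$ and $L\ge\varepsilon^{-(q-1)/2}$. For every plant with $G\neq0$, Theorems 2 and 3(b) give

$$\varepsilon^{-q/2}(1+\sigma^2/\varepsilon^2)$$

evaluations in both cases. The exponent depends only on the number of disturbance channels. Smoothness and strong convexity do not improve it.

**Persistent drift.** Let $R=\infty$, fix $\varepsilon$ and $v$, and let $T\to\infty$. If $\operatorname{range}G\not\subset\operatorname{range}H$, the number is $T^{1-2^{-q}}$ in both cases and at every noise level. One, two, and three channels require $T^{1/2}$, $T^{3/4}$, and $T^{7/8}$ evaluations. The critical evaluation rate $T^{-2^{-q}}$ tends to zero although the disturbance need never return to an earlier value.

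**Intermediate regimes.** Comparing consecutive terms in (2) shows that term $j$ is the smallest when

$$(R/\varepsilon)^{(q-j+1)/2}\le L/\varepsilon\le(R/\varepsilon)^{(q-j+2)/2}.$$

The left condition is omitted for $j=q$, and the right one for $j=0$. Hence all $q+1$ regimes occur.

## 5. Conclusions

For slow disturbances and sporadic evaluations, we determined the evaluation complexity of regulation to an unknown convex minimizer, up to logarithms and under a rank condition on the plant. Three limitations remain. When $\operatorname{range}G\subset\operatorname{range}H$, our bounds match only in the regimes covered by Theorem 3(b). The probing rule is defined by a zero-sum game, and we give no efficient implementation. Finally, we have not shown that the speed condition in (7) is necessary.

## Appendix A. Proofs of the Main Results

Sections A.1 and A.2 construct the probing rule. Section A.3 shows that few local laws suffice along any disturbance path. Section A.4 closes the loop, and Section A.5 proves the lower bound.

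### A.1 A Probing Distribution

The compression $\Phi$ destroys convexity, but it preserves the direction of the gradient. The following lemma needs only that information.

**Lemma 5.** *Let $\nu$ be a probability distribution on finitely many indices $h$, and let $u_h\in(1-\eta)U$. There are a probability distribution $\nu'\le2\nu$ and a density $\rho$ on $U$ with the following property. Let $F_h$ and $F$ be Lipschitz functions on $U$, let $\gamma\ge0$, and suppose that almost everywhere*

$$e_h(u):=\langle\nabla F_h(u),u-u_h\rangle+\gamma\ge\eta\|\nabla F_h(u)\| .$$

*Then*

$$\mathbb E_{\nu'}\int e_h\,d\rho\le2\gamma+Km^{3/2}\vartheta\Big(\mathbb E_{\nu'}\int(F_h-F)^2d\rho\Big)^{1/2}.$$

**Proof.** *Removing outliers.* For $\alpha_h\in[0,1]$ with $W=\sum_h\nu_h\alpha_h>0$, put $\nu'_h=\nu_h\alpha_h/W$. Let $\bar u$ and $\Sigma_0$ be the mean and covariance of $u_h$ under $\nu'$, and let $\Sigma=\Sigma_0+\eta^2I$. Choose $\alpha$ to maximize

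$$\kappa\log W-\log\det\Sigma,\qquad \kappa=m\log_2(2/\eta^2).$$

Since $\eta^2I\preceq\Sigma\preceq2I$, a maximizer exists, and comparison with $\alpha\equiv1$ gives $W\ge1/2$.

Write $z_h=\Sigma^{-1/2}(u_h-\bar u)$. The derivative of the objective in $\alpha_h$ is

$$\frac{\nu_h}W\Big(\kappa-\|z_h\|^2+\operatorname{tr}(\Sigma^{-1}\Sigma_0)\Big),$$

and it is nonnegative if $\alpha_h>0$. On the support of $\nu'$, therefore, $\|z_h\|^2\le\kappa+m\le r^2$, where $r=\sqrt{2m\vartheta}$.

Write $\mathbb E'=\mathbb E_{\nu'}$. We have $\mathbb E'z_h=0$ and $I=\mathbb E'z_hz_h^\top+\eta^2\Sigma^{-1}$. Consequently, every vector $\zeta$ satisfies

$$\|\zeta\|\le r\,\mathbb E'|\langle\zeta,z_h\rangle|+\eta\|\Sigma^{-1/2}\zeta\| . \tag{9}$$

*The density.* Put $t=1/(12r)$ and $t'=t/\sqrt m$. Let $a,a'\in\mathbb R^m$ be independent, with independent coordinates of density $\cos^2(\pi x/2t')/t'$ on $[-t',t']$. Let $\rho$ be the law of

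$$u=\bar u+\Sigma^{1/2}(a+a').$$

For a unit vector $\theta$, apply (9) to $\zeta=\Sigma^{1/2}\theta$. A centered variable has mean absolute value at most twice its maximum, so

$$\langle\theta,u-\bar u\rangle\le2t\|\Sigma^{1/2}\theta\|\le\max_h\langle\theta,u_h-\bar u\rangle+\eta .$$

Thus $u\in U$.

*The estimate.* Regard $F_h$ and $F$ as functions of $z=\Sigma^{-1/2}(u-\bar u)$. Define

$$\zeta_h(a)=\mathbb E_{a'}\nabla_zF_h(a+a'),\qquad k_h(a)=\mathbb E_{a'}\langle\nabla_zF_h(a+a'),a+a'\rangle,$$

and define $\zeta(a),k(a)$ from $F$ in the same way. By Jensen's inequality,

$$Q_h(a):=\mathbb E_{a'}e_h=k_h(a)-\langle\zeta_h(a),z_h\rangle+\gamma\ge\eta\|\Sigma^{-1/2}\zeta_h(a)\| .$$

Set $Q=\mathbb E'Q_h$ and $\Delta=\mathbb E'(|k_h-k|+r\|\zeta_h-\zeta\|)$, both functions of $a$. Using $\mathbb E'z_h=0$, $Q_h\ge0$, and $\eta\|\Sigma^{-1/2}\|\le1$, we obtain

$$|Q-k-\gamma|\le\Delta,\qquad \mathbb E'|\langle\zeta,z_h\rangle|\le2(Q+\Delta),\qquad \eta\|\Sigma^{-1/2}\zeta\|\le Q+\Delta .$$

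Hence (9) gives $\|\zeta\|\le3r(Q+\Delta)$. Since $a$ and $a'$ are exchangeable,

$$\mathbb Ek(a)=2\,\mathbb E\langle\zeta(a),a\rangle\le6rt\,\mathbb E(Q+\Delta)=\tfrac12\mathbb E(Q+\Delta).$$

Combining this with $Q\le k+\gamma+\Delta$ yields

$$\mathbb EQ\le2\gamma+3\,\mathbb E\Delta .$$

It remains to bound $\Delta$. The gradient $S$ of the log-density of $a'$ has mean zero and covariance $(\pi^2m/t^2)I$. Put $\delta_h(a)^2=\mathbb E_{a'}[(F_h-F)(a+a')^2]$. Integration by parts and Cauchy–Schwarz give

$$\|\zeta_h-\zeta\|=\|\mathbb E_{a'}[(F_h-F)S]\|\le\frac{\pi\sqrt m}t\,\delta_h,$$

$$|k_h-k|=\big|\mathbb E_{a'}[(F_h-F)(m+\langle S,a+a'\rangle)]\big|\le8m\,\delta_h .$$

Thus $\Delta\le(8m+12\pi r^2\sqrt m)\mathbb E'\delta_h\lesssim m^{3/2}\vartheta\,\mathbb E'\delta_h$. One more application of Cauchy–Schwarz completes the proof. ∎

### A.2 Proof of Proposition 1

Let $\Psi(t)=\mathbb E\Phi(t+\xi)-\mathbb E\Phi(\xi)$. This function is continuously differentiable, $\Psi(0)=0$, and $|\Psi|\le\vartheta$. Assumption 4 gives

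$$0\le\Psi'\le\frac1s,\qquad \Psi'(t)\ge\frac1{4(s+|t|)}\quad(|t|\le7). \tag{10}$$

In particular,

$$\Psi(t)\le\min\{t/s,\vartheta\}\le8\vartheta\,t\,\Psi'(t)\qquad(0\le t\le7). \tag{11}$$

*The game.* Normalize $\sum_h\omega_h=1$. The controller chooses $u\in U$, $b\in\{b_h\}$, and numbers $k_h(z)\in[1/3,3]$. These define the factors

$$M_h(z)=\frac{k_h(z)}{\sum_i\omega_ik_i(z)},$$

which preserve total weight. The opponent chooses a consistent pair $(h,\ell)$ and receives

$$\min\{\ell(u)-b_h,s\}-\Theta\,\mathbb E\log M_h(Z).$$

The controller's strategy set is compact, and the payoffs are equicontinuous on it. We use the minimax theorem of Fan (1953) in the following form: for a bi-affine payoff on two convex sets, min-sup equals sup-min if the first set is compact and the payoff is continuous in that variable.

It therefore suffices to answer each finitely supported distribution of $(h,\ell)$ with expected payoff $\lesssim\vartheta\eta$. By equicontinuity, the resulting minimax strategy can be made finitely supported at an extra cost $\eta$.

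Fix such a distribution, and let $\nu$ be the law of $h$. Draw the baseline $b$ as an independent copy of $b_h$, and put $\pi_b=\nu\{h:b_h\le b\}$. Apply Lemma 5 to $\nu$ conditioned on $b_h\le b$. This gives $\nu'_b\le2\nu/\pi_b$ and $\rho_b$. Draw $u$ from $\rho_b$. For each $b$, define

$$F_h(u)=\mathbb E[\Psi(\ell(u)-b)\mid h],\qquad F=\mathbb E_\nu F_h,$$

$$A_{h,b}=\int F_h\,d\rho_b,\qquad X_b=\mathbb E_\nu\int(F_h-F)^2d\rho_b .$$

Let $X=\mathbb EX_b$.

*Step 1: reduction to $A_{h,b}$.* Write $[t]=\min\{t_+/s,1\}$. By (10), $\Psi'\ge1/(8s)$ on $[-s,s]$. Since $\ell\ge b_h$, there are three cases.

- If $b_h\ge b$, then $8\Psi(\ell-b)\ge\max\{[\ell-b_h],[b_h-b]\}$.
- If $b-s\le b_h<b$, then $[\ell-b_h]\le8\Psi(\ell-b)-8\Psi(b_h-b)\le8\Psi(\ell-b)+8[b-b_h]$.
- If $b_h<b-s$, then $[\ell-b_h]\le1=[b-b_h]$.

In all cases,

$$\mathbb E\big([\ell(u)-b_h]\mid h,b\big)\le8(A_{h,b})_++8[b-b_h],\qquad [b_h-b]\le8(A_{h,b})_+ .$$

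The variables $b$ and $b_h$ are i.i.d., so $[b-b_h]$ and $[b_h-b]$ have the same mean. Hence

$$\mathbb E\min\{\ell(u)-b_h,s\}\le72s\,\mathbb E(A_{h,b})_+ . \tag{12}$$

*Step 2: applying Lemma 5.* Suppose that $b_h\le b$. Convexity and (5) imply, almost everywhere,

$$\langle\nabla\ell(u),u-u_h\rangle-\eta\|\nabla\ell(u)\|+2K_1\eta\ge\ell(u)-b_h\ge(\ell(u)-b)_+ .$$

Also $\ell-b\le6+2K_1\eta\le7$. Multiply by $\Psi'(\ell(u)-b)$, use (10) and (11), and average over $\ell$ given $h$. With $\gamma=2K_1\eta/s$, this gives

$$\langle\nabla F_h,u-u_h\rangle+\gamma\ge\eta\|\nabla F_h\|+\frac{(F_h)_+}{8\vartheta}.$$

Lemma 5 now yields

$$\mathbb E_{\nu'_b}A_{h,b}\le16\vartheta\gamma+Km^{3/2}\vartheta^2\sqrt{X_b/\pi_b}.$$

The variance of $A_{h,b}$ under $\nu$ is at most $X_b$. Its means under $\nu$ and $\nu'_b$ therefore differ by at most $\sqrt{2X_b/\pi_b}$, and

$$\mathbb E_\nu(A_{h,b})_+\lesssim\vartheta\eta/s+m^{3/2}\vartheta^2\sqrt{X_b/\pi_b}.$$

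For every $\alpha>0$ we have $\mathbb P(\pi_b\le\alpha)\le\alpha$. The event $\pi_b<\eta/s$ thus contributes at most $\vartheta\eta/s$ to $\mathbb E(A_{h,b})_+$. Moreover,

$$\mathbb E\big(\pi_b^{-1}\mathbf 1\{\pi_b\ge\eta/s\}\big)\le1+\log(s/\eta)\le\vartheta .$$

Cauchy–Schwarz and (12) give

$$\mathbb E\min\{\ell(u)-b_h,s\}\le K\vartheta\eta+Ksm^{3/2}\vartheta^{5/2}\sqrt X . \tag{13}$$

*Step 3: the weight gained.* Choose

$$k_h(z)=\frac{\mathbb P(Z=z\mid h,u,b)}{\mathbb P(Z=z\mid u,b)},$$

with $k_h=1$ if $\nu_h=0$. By (4), these numbers lie in $[1/3,3]$. For every fixed index $i$, $k_i(Z)$ has conditional mean one given $(u,b)$. Jensen's inequality gives $\mathbb E\log\sum_i\omega_ik_i(Z)\le0$.

The two Bernoulli laws defining $k_h$ have means that differ by $(F_h(u)-F(u))/(2\vartheta)$. By Pinsker's inequality,

$$\mathbb E\log M_h(Z)\ge\mathbb E\log k_h(Z)\ge\frac X{2\vartheta^2}.$$

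Together with (13), this bounds the expected payoff by

$$K\vartheta\eta+Ksm^{3/2}\vartheta^{5/2}\sqrt X-\frac{m^3\vartheta^4s^2}{2\eta}X\ \lesssim\ \vartheta\eta . \qquad∎$$

### A.3 Covering the Disturbance Path

Identify $\operatorname{range}H$ with $\mathbb R^q$, and let $\Gamma=\{Hw_t:0\le t\le T\}$.

**Lemma 6.** *For $\eta\le1$, the curve $\Gamma$ is covered by at most $KN(\eta)$ simplices in $\operatorname{range}H$ such that:*

*(i) on each simplex, the affine interpolant of $V$ at the vertices exceeds $V$ by at most $K\eta$;*

*(ii) each point of $\operatorname{range}H$ is within distance $8\eta$ of at most $K$ simplices;*

*(iii) all vertices have norm at most $KR_*$.*

**Proof.** We first obtain the count $KN_1(\eta)$. Translate so that $\Gamma$ starts at zero. Let $\beta=c_0/(7q)$, with $c_0\le1$ chosen below, and divide both lengths and values by $8\eta/\beta$. Then $V$ is still convex and 1-Lipschitz. The curve has length at most $\Lambda=L/\eta$ and lies in the ball of radius $\varrho=R/\eta$.

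*A local metric.* Let $V_1=V+\|\cdot\|$. The domain of its convex conjugate $V_1^*$ has nonempty interior and lies in the ball of radius 2. Define

$$\mathcal F(x)=\log\int e^{\langle\zeta,x\rangle-V_1^*(\zeta)}d\zeta,\qquad p_x(\zeta)=e^{\langle\zeta,x\rangle-V_1^*(\zeta)-\mathcal F(x)} .$$

The log-concave density $p_x$ has mean $\nabla\mathcal F(x)$ and covariance $\Sigma_x=\nabla^2\mathcal F(x)$. Hence $\|\nabla\mathcal F\|\le2$ and $0\prec\Sigma_x\preceq4I$. Put $\|z\|_x=\|\Sigma_x^{1/2}z\|$ and $\mathcal E(x,r)=\{x+z:\|z\|_x\le r\}$.

We use one standard fact (see Kim and Samworth, 2016). Every upper semicontinuous log-concave density $\tilde p$ on $\mathbb R^q$ with mean zero and identity covariance satisfies

$$\tilde p(\zeta)\le Ke^{-\|\zeta\|/K}.$$

Chebyshev's inequality also gives $\sup\tilde p\ge1/K$.

Let $\tilde p$ be the standardization of $p_x$. Replacing $x$ by $x+z$ tilts $\tilde p$ by $e^{\langle\tilde z,\zeta\rangle}$, where $\tilde z=\Sigma_x^{1/2}z$. For small $\|\tilde z\|$, the tail bound shows that the mass and the first two moments change by at most $K\|\tilde z\|$. Since $V_1=V_1^{**}$, we also have

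$$V_1(x+z)-V_1(x)-\langle\nabla\mathcal F(x),z\rangle=\log\frac{\sup_\zeta e^{\langle\tilde z,\zeta\rangle}\tilde p(\zeta)}{\sup\tilde p}\le K .$$

Thus we can choose $c_0$ so that $\|z\|_x\le c_0$ implies

$$\tfrac14\Sigma_x\preceq\Sigma_{x+z}\preceq4\Sigma_x,\qquad V_1(x+z)+V_1(x-z)-2V_1(x)\le K. \tag{14}$$

Second differences of convex functions are nonnegative, so the last bound holds separately for $V$ and for $\|\cdot\|$.

*The simplices.* Choose a maximal family of points $x_i\in\Gamma$ with disjoint ellipsoids $\mathcal E(x_i,\beta)$. It is finite because each ellipsoid contains a ball of radius $\beta/2$. By maximality and (14), the ellipsoids $\mathcal E(x_i,5\beta)$ cover $\Gamma$. Choose simplices with

$$\mathcal E(x_i,5\beta)\subset S_i\subset\mathcal E(x_i,5q\beta).$$

By (14), on $S_i$ the function $V$ exceeds a supporting affine function at $x_i$ by at most $K$. This proves (i). The bound for $\|\cdot\|$ gives $\|z\|\le K+\|x_i\|$ whenever $x_i+z\in S_i$, which proves (iii).

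A point $x$ within Euclidean distance $\beta$ of $S_i$ lies in $\mathcal E(x_i,c_0)$. In the norm $\|\cdot\|_x$, all such centers $x_i$ are within $2c_0$ of $x$, and the balls of radius $\beta/2$ around them are disjoint. Comparing volumes proves (ii).

*Counting.* Write the eigenvalues of $\Sigma_{x_i}$ as $a_{ij}^{-2}$, with $a_{i1}\le\dots\le a_{iq}$. For $r\ge1$, define

$$\Omega_r(a)=\min\{a,r\}(a^{-2}+r^{-1}).$$

This function satisfies

$$\Omega_r(a)\ge\min\{1,1/a\},\qquad \Omega_r(a)\ge r^{-1/2},\qquad \Omega_r(a)\ge1\ \text{ if }a\ge r. \tag{15}$$

Shorten the semi-axes of $\mathcal E(x_i,\beta)$ to $\beta\min\{a_{ij},r\}$. By (14), the integral of $\det(\Sigma_x+I/r)$ over the shortened ellipsoid is at least $K^{-1}\prod_j\Omega_r(a_{ij})$.

This determinant is the Jacobian of the injective map $x\mapsto\nabla\mathcal F(x)+x/r$, which sends any ball of radius $2r$ into a ball of radius 4. Hence, for every ball $\mathcal B$ of radius $r$,

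$$\sum_{i:\,x_i\in\mathcal B}\ \prod_{j=1}^q\Omega_r(a_{ij})\le K. \tag{16}$$

Let $k$ attain the minimum defining $N_1(\eta)$, and put $\alpha=\Lambda/N_1(\eta)\ge1$ and $r_j=\alpha^{2^{j-1}}$. Then

$$\alpha^{2^k}=\Lambda\varrho^{-(q-k)/2}\le\Lambda,\qquad r_1\cdots r_{j-1}=r_j/\alpha .$$

Fix $j\le k$, and consider the centers for which $j$ is the first index with $a_{ij}>r_j$. By (15), each contributes at least $\alpha/r_j$ to (16) with $r=r_j$. The curve is covered by at most $2\Lambda/r_j$ balls of radius $r_j$. There are thus at most $K\Lambda/\alpha$ such centers.

The remaining centers satisfy $a_{ij}\le r_j$ for all $j\le k$. Apply (16) with $r=\varrho$, or with $r=\Lambda$ if $R=\infty$. By (15), their number is at most

$$K\alpha^{2^k-1}\varrho^{(q-k)/2}=K\Lambda/\alpha .$$

The total is at most $KN_1(\eta)$.

*Case 2.* Here $V-\|\cdot\|^2/2$ is a minimum of concave functions, so it is concave. In the original units, take a maximal $\sqrt\eta$-separated subset of $\Gamma$. Around each of its at most $1+L/\sqrt\eta$ points, place a regular simplex of inradius $\sqrt\eta$. Concavity gives (i), a volume comparison gives (ii), and (iii) is immediate. Use whichever of the two covers is smaller. ∎

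### A.4 Proof of Theorem 2

*Plant transients.* The variable $x+A^{-1}Ew_t$ solves a stable linear equation with bounded input $Bu+A^{-1}E\dot w_t$, provided that $v\le1$. Hence $x'=x+A^{-1}(Bu+Ew_t)$ is bounded by a constant of the plant. While $u$ is constant,

$$\dot x'=Ax'+A^{-1}E\dot w_t,\qquad y-Gu-Hw_t=Cx' .$$

There are thus plant constants $\kappa\ge1$ and $a>0$ such that, once $u$ has been held for a time $\tau$,

$$\|y-Gu-Hw_t\|\le\kappa(e^{-a\tau}+v).$$

We may also assume $\|Ce^{At}A^{-1}B\|\le\kappa e^{-at}$. Choose $\tau_0$ so that $\tau\ge\kappa$ and $\kappa e^{-a\tau}\le\eta$ for every $\eta\le1/2$. Then (7) gives $v\le1$ and, with $d_k=Hw_{t_k}$,

$$\|\hat d_k-d_k\|\le3\eta .$$

Suppose that Step 4 uses an evaluation at time $t$. Let $y^u(t)$ be the output that would result from holding $u$ since $t_k$, and define

$$\ell_k(u)=\phi(u)+\psi(y^u(t)).$$

Given the history up to $t_k$ and the clock, $y^u(t)$ is affine in $u$ with matrix $G+Ce^{A(t-t_k)}A^{-1}B$, whose norm is at most 2. Hence $\ell_k$ is convex and 3-Lipschitz, and

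$$\sup_{u\in U}|\ell_k(u)-f(u,d_k)|\le4\eta. \tag{17}$$

*Reference laws.* For each simplex of Lemma 6, take its vertices $\bar a^i$, minimizers $\bar u^i$ of $f(\cdot,\bar a^i)$, and the values $V(\bar a^i)$. By (iii), for $K_0$ large enough these can be rounded to a local law with errors at most $\eta$, $2\eta$, and $\eta$, respectively. Call this a *reference law*.

The law is active whenever $d_k$ lies in its simplex. Conversely, if it is active with weights $\beta_i$, then $\bar d=\sum_i\beta_i\bar a^i$ is within $8\eta$ of $d_k$. By (ii), between 1 and $K$ reference laws are active at each $t_k\le T$.

Joint convexity and (i) give

$$V(\bar d)\le f\Big(\sum_i\beta_i\bar u^i,\bar d\Big)\le\sum_i\beta_iV(\bar a^i)\le V(\bar d)+K\eta .$$

It follows that $|\sum_i\beta_ib^i-V(d_k)|\le K\eta$. By (17), we also have $\ell_k\ge V(d_k)-4\eta$ on $U$, and $\ell_k\le V(d_k)+K\eta$ within distance $\eta$ of $u_h$.

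Choose $K_1$ large relative to these constants. Then every active reference law $h$ satisfies $b_h\le V(d_k)-4\eta$, and $(h,\ell_k)$ is consistent. In particular, $g(u,d_k)\le\ell_k(u)-b_h$.

*Summation.* We sum over the complete slots $[t_k,t_{k+1})\subset[0,T]$, $k\ge1$. Let $I_k$ indicate that an evaluation is used in slot $k$, and put $J_k=\min\{g(u_{(k)},d_k),s\}$.

Fix a reference law $h$, and let $I_{k,h}$ indicate that $I_k=1$ and $h$ is active. Total weight always equals $|\mathcal D|$, so the logarithms of the factors applied to $h$ sum to at most $\log|\mathcal D|$. Applying (6) conditionally on the history and the clock gives

$$\mathbb E\sum_kI_{k,h}J_k\le K\vartheta\eta\,\mathbb E\sum_kI_{k,h}+\Theta\log|\mathcal D| .$$

Summing over the reference laws,

$$\mathbb E\sum_kI_kJ_k\lesssim\vartheta\eta\sum_k\mathbb EI_k+N(\eta)\,\Theta\log|\mathcal D| .$$

The variable $I_k$ is independent of $J_k$ and has mean $1-e^{-\lambda\tau}\ge\lambda\tau/2$. There are at most $T/(2\tau)$ slots, so

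$$\frac{2\tau}T\sum_k\mathbb EJ_k\lesssim\vartheta\eta+\frac{N(\eta)\,\Theta\log|\mathcal D|}{\lambda T}.$$

During slot $k$ we have $\min\{g_t,s\}\le J_k+4\eta$. The initial slot and the final incomplete slot contribute at most $4\tau s/T\le4\Theta/(\lambda T)$ to the time average. Substituting (3) and the definition of $\Theta$ proves (8). ∎

### A.5 Proof of Theorem 3

We use Assouad's method (see Tsybakov, 2009). It suffices to prove the following for $\varepsilon\le1$: if

$$\lambda T\le\tfrac14\underline N\max\{1,\sigma^2/\varepsilon^2\}, \tag{18}$$

then, on some instance, $g_t\ge c_1\varepsilon$ for an expected time of at least $T/8$. Here $c_1\in(0,1]$ depends only on the plant. The theorem follows by replacing $\varepsilon$ with $2\varepsilon/c_1$, which changes the right side of (18) by a bounded factor.

We begin with (a). Let $h_\kappa$ be the Huber function, equal to $\kappa t^2/2$ for $|t|\le1/\kappa$ and to $|t|-1/(2\kappa)$ otherwise.

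*A grid with a short tour.* Put

$$\alpha=\frac L{\varepsilon\underline N}\ge1,\qquad r_j=\min\{\alpha^{2^{j-1}},\sqrt{R/\varepsilon}\},\qquad n_j=\lceil r_j\rceil\qquad(1\le j\le q).$$

Let $k$ be the number of indices with $\alpha^{2^{j-1}}\le\sqrt{R/\varepsilon}$. Since $\underline N$ is at most term $k$ of (2),

$$\prod_jn_j\ge\alpha^{2^k-1}(R/\varepsilon)^{(q-k)/2}\ge\underline N .$$

Traverse the grid $\prod_j\varepsilon n_j\{0,\dots,n_j-1\}$ back and forth from zero, with the first coordinate changing fastest. Keep its first $\bar N=\lceil\underline N\rceil$ points $z^1,\dots,z^{\bar N}$.

There are at most $\bar N/(n_1\cdots n_{j-1})$ steps in direction $j$, and $n_j\le2\alpha n_1\cdots n_{j-1}$. The tour therefore has length at most $2q\varepsilon\alpha\bar N\le4qL$. It stays in $[0,4R]^q$.

Set $\kappa_j=1/(\varepsilon n_j^2)$. Then $\kappa_j\le\kappa$, where $\kappa=1/\varepsilon$ in Case 1 and $\kappa=1$ in Case 2. The latter uses $\alpha\ge\varepsilon^{-1/2}$ and $R\ge1$. Define $Q(z)=\sum_jh_{\kappa_j}(z_j)$.

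*The costs.* By the rank condition, there are a unit vector $e\in\mathbb R^m$ and a linear functional $\zeta$ with $\zeta(Gu+Hw)=\langle e,u\rangle$. In particular, $Ge\notin\operatorname{range}H$. Let $J$ map $\mathbb R^q$ isometrically onto $(\ker H)^\perp$. Choose a linear map $P:\mathbb R^p\to\mathbb R^q$ with

$$PHJ=16q\,I,\qquad PGe=0 .$$

Fix a smooth function $\chi$ supported in $(-\frac12,\frac12)^{1+q}$, with $|\chi|,\|\nabla\chi\|,\|\nabla^2\chi\|\le1$, $\chi(0)=0$, and $\partial_1\chi(0)>0$. Put $S=\operatorname{diag}(\varepsilon n_j)$. For $\theta\in\{-1,1\}^{\bar N}$, define

$$\phi(u)=\tfrac12h_\kappa\big(\|u-\langle e,u\rangle e\|\big)+\tfrac14\langle e,u\rangle^2,$$

$$\psi_\theta(y)=c\Big[h_1(\zeta(y))+Q(Py)+\varepsilon\sum_i\theta_i\,\chi\big(\zeta(y)/\sqrt\varepsilon,\ S^{-1}(Py-z^i)\big)\Big].$$

The perturbations are supported in disjoint open cells. On each cell, in the coordinates of $\chi$, the unperturbed bracket has Hessian $\varepsilon I$, while the perturbation has Hessian of norm at most $\varepsilon$. Hence $\psi_\theta$ is convex.

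For a small plant-dependent $c\le1$, Assumption 3 holds. When $\kappa=1$, we have $\phi=\|u\|^2/4$ on $U$, and $\nabla\psi_\theta$ is 1-Lipschitz. The costs then belong to Case 2.

*The disturbance.* Define

$$u(z)=-\frac{2c}\kappa(PG)^\top\nabla Q(z),\qquad w(z)=\frac1{16q}J\big(z-PGu(z)\big).$$

Then $P(Gu(z)+Hw(z))=z$ and $\langle e,u(z)\rangle=0$. Recall that $\|\nabla Q\|\le\sqrt q$ and that $\nabla Q$ is $\kappa$-Lipschitz. For small $c$, it follows that $\|u(z)\|\le1/(4\kappa)$ and that $w(\cdot)$ is $1/(8q)$-Lipschitz.

Let the disturbance follow the image of the tour under $w(\cdot)$ at speed $v$, pausing for a time $T/(2\bar N)$ at each $w(z^i)$ and resting at the end. It starts at zero, stays within distance $R$, and travels for a time at most $T/2$. It is therefore admissible, and it does not depend on $\theta$.

*Separation.* Fix $i$ and $d=Hw(z^i)$. Let $f_\theta$ and $f_0$ denote $f(\cdot,d)$ with and without the perturbations. By construction, $\nabla f_0(u(z^i))=0$.

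Along the line $u(z^i)+te$, perturbation $i$ vanishes at $t=0$ and has a derivative of magnitude at least $c_P\sqrt\varepsilon$ there. All second derivatives along this line are bounded by a plant constant. Taking $t$ to be a small multiple of $-\theta_i\sqrt\varepsilon$ gives

$$\min_Uf_\theta\le f_0(u(z^i))-c_1\varepsilon .$$

Let $\theta'$ be obtained by reversing $\theta_i$. The convex function $(f_\theta+f_{\theta'})/2$ agrees with $f_0$ near $u(z^i)$, so its minimum is $f_0(u(z^i))$. Thus

$$g_\theta(u,d)+g_{\theta'}(u,d)\ge2c_1\varepsilon\qquad\text{for all }u\in U. \tag{19}$$

*Information.* Fix $x(0)=0$. Let $\mathbb P_\theta$ be the joint law of the clock, the controller's randomness, and the evaluations. These data determine the input and output through a map that does not depend on $\theta$.

Let $e_i(\theta)$ be the expected number of evaluations in cell $i$, so that $\sum_ie_i(\theta)\le\lambda T$. The laws $\mathbb P_\theta$ and $\mathbb P_{\theta'}$ can be coupled until the first such evaluation. If $\sigma>0$, each such evaluation contributes at most $2\varepsilon^2/\sigma^2$ to their relative entropy. With Pinsker's inequality, this gives

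$$\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta'})\le\min\Big\{e_i(\theta),\ \frac\varepsilon\sigma\sqrt{e_i(\theta)}\Big\},$$

where the second term is omitted if $\sigma=0$. By (18) and concavity, the average of this distance over $i$ and $\theta$ is at most $1/2$.

By (19), at each instant of pause $i$, the gap is at least $c_1\varepsilon$ for one of $\theta,\theta'$. The two expected durations of this event within the pause therefore sum to at least

$$\frac T{2\bar N}\big(1-\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta'})\big).$$

Summing over $i$ and averaging over $\theta$ gives an expected duration of at least $T/8$. Nothing in this argument restricts where $\psi$ is evaluated. This proves (a).

*Part (b).* Take $\kappa=1$, $\phi=\|u\|^2/4$, and $n_j=\lceil\varepsilon^{-1/2}\rceil$. The grid has at least $\underline N$ points and lies in $[0,4]^q$. The tour has length at most $2\sqrt\varepsilon\,\bar N\le4L$.

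Choose a unit vector $e$ with $Ge\neq0$, and choose $P$ with $PHJ=16q\,I$ and $PGe\ne0$. The last condition is automatic if $Ge\in\operatorname{range}H$, and can be imposed otherwise.

Omit the variable $\zeta$, and take $\chi$ on $\mathbb R^q$ with the same bounds, $\chi(0)=0$, and $\langle\nabla\chi(0),PGe\rangle>0$. With the same formulas for $u(z)$ and $w(z)$, we again have $\nabla f_0(u(z^i))=0$. The perturbation again has derivative of order $\sqrt\varepsilon$ along $e$, with bounded second derivatives. The separation and information steps are unchanged. These costs belong to Case 2, and hence also to Case 1. ∎

### A.6 Proof of Corollary 4

Impossibility is Theorem 3(a). For achievability, take $s=\sigma+\varepsilon$ and $\eta=\varepsilon/(K\log(1/\varepsilon))$, with $K$ large. The bounds on $v$ and $\lambda$ imply (7). Since $s\ge\varepsilon$, the left side of (8) is at least $\varepsilon\,\mathrm{Out}_\varepsilon$.

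The first term on the right of (8), including its implied constant, is at most $\varepsilon/20$. Every exponent of $1/\varepsilon$ in (2) is at most $q$, so $N(\eta)\le(\varepsilon/\eta)^qN(\varepsilon)$. The stated bound on $\lambda T$ then makes the second term at most $\varepsilon/20$ as well. Hence $\mathrm{Out}_\varepsilon\le1/10$. ∎
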